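# Coded Federated Learning with End-to-End Privacy: Optimal Accuracy and the Value of Each Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study federated linear regression with stragglers when everything that the server receives must be private. In coded federated learning, each device uploads a noisy coded dataset once and then sends gradients. Existing analyses bound the leakage of the coded dataset, entry by entry, and leave the gradients unprotected. We impose the same mutual information differential privacy on the whole transcript and determine the minimax mean squared error over all schemes, with no limit on local computation or message length. For every fixed number $T$ of iterations, it is of order $\min\{1,\eta(B^2+p^T+\eta^T)\}$. Here $\eta$ is the error of solving the problem directly from noisy Gram matrices, $p$ is the straggler probability, and $B$ measures the coherence of the optimal model. For a generic model in dimension $d$, training therefore beats every one-shot code by a factor of nearly $d$. The gain arrives one iteration at a time, and under strict privacy polynomially many iterations can be necessary. If the labels are also protected, the gain disappears and the noisy Gram code alone is optimal.

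## I. Introduction

Federated learning (FL) trains a model on data that remain on the devices. Its progress is limited by stragglers, the devices that fail to answer in a given iteration. Coded federated learning (CFL) addresses this by having each device upload a coded version of its data before training, which the server uses in place of missing gradients [2], [3]. Stochastic CFL [4] adds noise to the coded data. As in [6], it measures the leakage about each feature entry by mutual information differential privacy (MI-DP) [5].

In adaptive CFL (ACFL), Li, Xiao and Skoglund [1] use noisy Gram matrices as the coded data. They observe that the server could then solve the problem at once, and they argue that training is better because it is more accurate at the same privacy level. That comparison charges nothing for the gradients. These are sent without noise, so the MI-DP parameter of the whole procedure is infinite. Protecting them is left as future work in [1].

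This leaves the basic trade-off of CFL open. When all messages share one privacy budget, what accuracy is possible? Does training still improve on the coded data? If it does, what is each iteration worth?

We answer these questions for all schemes. Let there be $N$ devices and $d$ features, let $\lambda$ be a lower bound on the spectrum of the global Gram matrix, and let $\epsilon$ be the privacy budget. Put

$$\eta=\frac{Nd^2}{\lambda^2\epsilon}.\tag{1}$$

Under the conditions of Theorem 5, the optimal mean squared error after the upload and $T$ iterations is, up to factors depending only on $T$,

$$\min\bigl\{1,\ \eta B^2+\eta\,p^T+\eta^{T+1}\bigr\}.\tag{2}$$

The three terms are the costs of privacy, of stragglers and of limited interaction. The parameter $B^2$ is about $1/d$, up to a logarithm, for a model in generic position. It is $1$ if a single feature may dominate.

Several lines of work are related. Ghazi et al. [7] showed that protecting single attributes can be much cheaper than protecting records when there is a trusted curator. For record-level local privacy, Smith et al. [8] showed that linear regression can be solved well without interaction, and they proved round lower bounds for a restricted class of optimization methods. Joseph et al. [9] separated numbers of rounds by pointer-chasing problems. Recent work on record-level privacy gives minimax bounds for federated estimation [10], studies interaction when features are split between servers [11], and uses private preconditioners to save rounds [12]. Without privacy, Arjevani and Shamir [13] proved round lower bounds for structurally restricted algorithms, and a one-round bound for short messages. To our knowledge, neither the optimal error under entrywise privacy of the transcript nor its dependence on $T$ was known.

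The contributions are as follows.

1. We give an end-to-end private CFL scheme that attains (2). It keeps the Gram code of [1] and changes the training stage.
2. We prove a matching converse for arbitrary interactive schemes. Its core is a lemma showing that a private scheme can evaluate only one further factor of a product of hidden matrices per iteration, however long its messages are.
3. We show that for $1\ll\eta\ll B^{-2}$ no one-shot code is useful, while training still succeeds on regular designs. In this regime $d^{\Omega(1)}$ iterations can be necessary.

Section II formulates the problem and Section III describes the scheme. Section IV gives its analysis and the converse, and Section V concludes. The longer proofs are in the appendices.

## II. Problem Model

Device $i\in\{1,\dots,N\}$ holds $X_i\in[-1,1]^{m_i\times d}$ and $y_i\in[-1,1]^{m_i}$, where $N,d\ge2$. The sizes $m_i$ are arbitrary and public. Write $A_i=X_i^TX_i$ and $A=\sum_iA_i$. The server wants

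$$w^*=\arg\min_w\ \sum_{i=1}^N\tfrac12\|X_iw-y_i\|^2 .$$

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, logarithms are natural, and $c,C>0$ are absolute constants that may change from line to line.

A *scheme with $T$ iterations* runs as follows. At time $0$, every device uploads a message. At each time $t=1,\dots,T$, the non-stragglers send messages simultaneously. A message may be any randomized function of the sender's data and the history. Devices have independent private randomness. The transcript $\Pi_t$ consists of the public randomness and all messages and straggler indicators up to time $t$. The server outputs $\hat w=\hat w(\Pi_T)$.

In each iteration, each device straggles with probability $p<1$. Straggling is independent of the data and across iterations. Within an iteration it may be correlated across devices, so the independent model of [1] is a special case.

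**Definition 1 (End-to-end MI-DP).** A scheme is $\epsilon$-private if, for every distribution of the datasets and every feature entry $x$,

$$I(x;\Pi_T\mid\text{all other feature entries and all labels})\le\epsilon .$$

This is the quantity bounded in [1, Appendix A], with the coded dataset replaced by the whole transcript. We assume $\epsilon\le1$. Privacy must hold for all datasets, whereas accuracy is required only under the following assumptions.

**Assumption 1.** $A\succeq\lambda I$, where $\lambda\ge Nd$.

**Assumption 2.** $\|w^*\|\le1$, $\|w^*\|_\infty\le B$, and $|x^Tw^*|\le B\sqrt d$ for every sample $x$. Here $(\log\lambda)/d\le B^2\le1$.

Well-conditioned data with $m$ samples per device have $\lambda\asymp Nm$. Assumption 1 then asks for $m\gtrsim d$, in line with [1]. For $B=1$, Assumption 2 only says that $\|w^*\|\le1$. A uniformly random unit vector satisfies it with high probability when $B^2\asymp\log(Nm)/d$.

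The *minimax risk* $\mathcal R_T$ is the infimum, over $\epsilon$-private schemes with $T$ iterations, of the supremum of $\mathbb E\|\hat w-w^*\|^2$ over these datasets and straggler laws.

## III. The Proposed Method

The method combines the Gram code of [1] with an incremental Newton update [16] and a shrinking clipping threshold, as in [14], [15].

The reason that training helps is simple. One feature entry affects a whole row of $A_i$, so the Gram matrix has sensitivity of order $\sqrt d$. Near $w^*$, the same entry changes the gradient by only $O(B\sqrt d)$.

Let $\mathcal W=\{w:\|w\|\le1,\ \|w\|_\infty\le B\}$, and let $\mathrm{clip}_\tau$ truncate each coordinate to $[-\tau,\tau]$. For $w\in\mathcal W$, a threshold $\tau\ge2B\sqrt d$ and a budget share $\pi$, define the private gradient

$$g_i(w;\tau,\pi)=X_i^T\mathrm{clip}_\tau(X_iw-y_i)+\xi,\qquad \xi\sim\mathcal N\Bigl(0,\frac{9\tau^2}{2\pi\epsilon}I\Bigr),\tag{3}$$

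with fresh noise at each use. The shares are

$$\pi_0=\tfrac14,\qquad \pi_t=\frac1{4T}+\frac1{8(T-t+1)^2}\quad(1\le t\le T).$$

The server maintains a model $w_t$ and a radius $R_t$, starting from $w_0=0$ and $R_0=1$. Write

$$g_{i,t}=g_i\bigl(w_t;\ 2\sqrt d\,(B+R_t),\ \pi_t\bigr).$$

### A. The first stage: before training

Device $i$ uploads $g_{i,0}$ and $\hat A_i=A_i+E_i$, where $E_i$ has i.i.d. $\mathcal N(0,16d/\epsilon)$ entries. Since $g_{i,0}$ is a noisy copy of $-X_i^Ty_i$, this is the code of [1]. Unlike in [1], the server keeps the individual matrices.

### B. The second stage: training iterations

After time $t\ge0$, let $\mathcal S_{k,t}$ be the set of devices whose latest message was sent at time $k$, and let $f_{k,t}=|\mathcal S_{k,t}|/N$. The server solves

$$\sum_{k=0}^t\sum_{i\in\mathcal S_{k,t}}\bigl[g_{i,k}+\hat A_i(w-w_k)\bigr]=0\tag{4}$$

for $w$ and projects the solution onto $\mathcal W$ to obtain $w_{t+1}$. It also sets

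$$R_{t+1}=100\sqrt\eta\,\sum_{k=0}^t\sqrt{f_{k,t}/\pi_k}\;(B+R_k).\tag{5}$$

If $t<T$, it broadcasts both, and each non-straggler returns $g_{i,t+1}$. The output is $w_{T+1}$. The radii depend only on the straggler pattern.

## IV. Performance Analysis and Fundamental Limits

### A. Privacy performance

**Theorem 1.** The scheme is $\epsilon$-private for every straggler pattern. For $T=0$, it protects each label in the same sense.

*Proof.* Changing one feature entry changes $A_i$ by at most $\sqrt{8d}$ in Frobenius norm. It changes one residual by at most $2B$, so it changes the mean of (3) by at most $2\tau+2B\sqrt d\le3\tau$.

Given the history, the Kullback–Leibler (KL) divergences of the corresponding Gaussian messages are thus at most $\epsilon/4$ and $\pi_t\epsilon$. The shares, together with $1/4$, sum to less than $1$. By the chain rule, the two transcripts have KL divergence at most $\epsilon$. By convexity, this bounds the mutual information.

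A label does not affect $A_i$, and it changes the mean of $g_{i,0}$ by at most $2\sqrt d\le3\tau$. ∎

### B. Learning performance

**Theorem 2.** Under Assumptions 1 and 2, if $p\le1/2$ and $(T+1)\eta\le10^{-7}$, then

$$\mathbb E\|w_{T+1}-w^*\|^2\le C\eta\Bigl[B^2+\bigl(\sqrt p+200\sqrt{\eta T}\bigr)^{2T}\Bigr].$$

*Proof.* See Appendix A. ∎

When $\eta$ is large, the noise overwhelms the coded data. Private gradients can still reach the error $\eta B^2$, provided that no direction owes its curvature to only a few samples.

**Assumption 3.** $A\preceq\kappa\lambda I$, and $\sum_x\min\{(x^Tv)^2,1\}\ge\lambda$ for every unit vector $v$, where the sum is over all samples.

**Theorem 3.** Under Assumptions 1–3, for every $\eta$, some $\epsilon$-private scheme has error at most $C\eta B^2$ after $O\bigl(\kappa\log^2(\kappa\lambda)/(1-p)\bigr)$ iterations.

*Proof.* See Appendix B. ∎

### C. The converse

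Let $\bar\eta=\min\{\eta,1\}$.

**Theorem 4.** Suppose that $\epsilon\le c$ and $d\ge C$. For every $T\ge0$:

- **(a)** $\mathcal R_T\ge c\min\{1,\eta B^2\}$.
- **(b)** If each label must be protected as well, the minimax risk is at least $c\bar\eta$.
- **(c)** $\mathcal R_T\ge c\bar\eta\,p^T$. If $N\eta\le1$, this holds even for independent stragglers.

Let $n=T+1$, and suppose further that $\epsilon\le c/n^4$ and $d\ge Cn^2$. Then:

- **(d)** $\mathcal R_T\ge(c\bar\eta/n^8)^n$.
- **(e)** If $\eta\ge Cn^{14}$, then $\mathcal R_T\ge c/n^5$.

All parts except (c) hold for every straggler law, including $p=0$. The bounds remain valid under Assumption 3, with $\kappa=2$ in (a)–(d) and $\kappa=Cn^4$ in (e).

*Proof.* See Appendices C and D. ∎

### D. The optimal trade-off

**Theorem 5.** For each $T\ge0$ there are $c_T,C_T>0$ such that, whenever $\epsilon\le c_T$ and $d\ge C_T$,

$$c_T\le\frac{\mathcal R_T}{\min\{1,\ \eta(B^2+p^T+\eta^T)\}}\le C_T .$$

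*Proof.* The lower bound combines parts (a), (c) and (d) of Theorem 4. For the upper bound, there are three cases. If $(T+1)\eta>10^{-7}$, output $0$. Otherwise, if $p>1/2$, use the first stage alone, whose error is $C\eta\le C2^T\eta p^T$. In the remaining case, apply Theorem 2. ∎

**Remark 1 (The value of training).** The best one-shot error is $\Theta(\bar\eta)$, so the Gram code of [1] is an optimal one-shot code. Under Assumption 3, the best error with enough iterations is $\Theta(\min\{1,\eta B^2\})$. For $\lambda\asymp Nm$ and the smallest $B$, small error thus requires $Nm^2\epsilon\gg d^2$ in one shot, but only $Nm^2\epsilon\gg d\log\lambda$ with training. If the labels are protected, or if $B=1$, training gains at most a constant factor.

**Remark 2 (The number of iterations).** Let $B^2=d^{-1+o(1)}$, and let $\epsilon$ be small enough for Theorem 4.

- If $p=0$ and $\eta=d^{-a}$ with $a>0$, then $\mathcal R_T=d^{-a-\min\{aT,1\}+o(1)}$. Each of the first $\lceil1/a\rceil$ iterations gives a polynomial gain that no shorter scheme can obtain.
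- If $p\in(0,1/2]$ is fixed and $\eta\log d\to0$, then reaching error $O(\eta B^2)$ takes $(1+o(1))\log d/\log(1/p)$ iterations.
- If $\eta=\sqrt d$ and Assumption 3 holds with $\kappa=Cd^{1/7}$, then the error $d^{-1/2+o(1)}$ is attainable. By Theorem 4(e), attaining it takes $\Omega(d^{1/28})$ iterations.

**Remark 3 (Other privacy measures).** Both schemes compose Gaussian mechanisms, so they satisfy the stronger entrywise $\epsilon$-zero-concentrated differential privacy [19]. The converse uses only that neighboring transcripts have squared Hellinger distance $O(\epsilon)$. Theorem 5 therefore holds under either measure.

## V. Conclusions

We determined the optimal accuracy of CFL for linear regression when the coded data and the gradients share one entrywise privacy budget. The coded data reduce the error to $\eta$. Each iteration then gains a factor governed by $p$ and $\eta$, until the error reaches $\eta B^2$.

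Three points remain open. The constants in Theorem 5 differ by a factor $(T+2)^{O(T+1)}$. For independent stragglers with $N\eta\gg1$, the term $\eta p^T$ may be improvable. For large $\eta$, we have not determined the exact number of iterations, nor whether Assumption 3 is needed.

## Appendix A: Proof of Theorem 2

Condition on the straggler pattern, so that all sets, radii and noise variances are fixed. Let $\xi_{i,k}$ be the noise in $g_{i,k}$. A $d\times d$ standard Gaussian matrix has norm at most $6\sqrt d$, and a standard Gaussian vector has norm at most $5\sqrt d$, each except with probability $e^{-8d}$ [20]. Hence, for all $k\le t\le T$,

$$\Bigl\|\sum_{i\in\mathcal S_{k,t}}E_i\Bigr\|\le24\lambda\sqrt{\eta f_{k,t}},\qquad \Bigl\|\sum_{i\in\mathcal S_{k,t}}\xi_{i,k}\Bigr\|\le22\lambda\sqrt{\eta f_{k,t}/\pi_k}\,(B+R_k),\tag{6}$$

except with probability $2(T+1)^2e^{-8d}$. Since $d\ge\log\lambda$, $T+1\le1/\eta\le\lambda^2$ and $\eta B^2\ge\lambda^{-2}$, this probability is at most $2\eta B^2$. The squared error never exceeds $4$, so we may assume (6).

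The set $\mathcal S_{0,0}$ contains all devices. Thus $\hat A=\sum_i\hat A_i$ satisfies $\|\hat A^{-1}\|\le2/\lambda$.

We show by induction that $\|w_t-w^*\|\le R_t$, which is clear for $t=0$. Suppose that it holds for all $k\le t$. Every residual at $w_k$ then has modulus at most $1+\sqrt d(B+R_k)$, so no clipping occurs. The exact gradients sum to zero at $w^*$, so (4) becomes

$$\hat A(w-w^*)=\sum_{k=0}^t\sum_{i\in\mathcal S_{k,t}}\bigl[E_i(w_k-w^*)-\xi_{i,k}\bigr].$$

By (5) and (6), $\|w-w^*\|\le R_{t+1}$. Projection onto $\mathcal W$ does not increase this distance.

It remains to average over the stragglers. Let $r_t=(\mathbb ER_t^2)^{1/2}$. The fraction $f_{k,t}$ depends only on times $k,\dots,t$, so it is independent of $R_k$. Also $\mathbb Ef_{k,t}\le p^{t-k}$. Minkowski's inequality gives

$$r_{t+1}\le400\sqrt\eta\,p^{t/2}+100\sqrt\eta\sum_{k=1}^tp^{(t-k)/2}\pi_k^{-1/2}(B+r_k).\tag{7}$$

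Put $\vartheta=200\sqrt{\eta T}\le0.1$ and $\varrho=\sqrt p+\vartheta$. For $k\ge1$ we have $100\sqrt{\eta/\pi_k}\le\vartheta$. Moreover,

$$p^{t/2}+\vartheta\sum_{k=1}^tp^{(t-k)/2}\varrho^{k-1}=\varrho^t,\qquad \frac{2\vartheta}{1-\sqrt p}\le1 .$$

Induction in (7) therefore gives $r_k\le400\sqrt\eta\,\varrho^{k-1}+B$. Substitute this into (7) with $t=T$, and use $\pi_k^{-1/2}\le\sqrt8\,(T-k+1)$ in the terms containing $B$. This gives

$$r_{T+1}\le400\sqrt\eta\,\varrho^T+200\sqrt{8\eta}\,B\sum_{j\ge0}(j+1)2^{-j/2},$$

which proves the theorem. ∎

## Appendix B: Proof of Theorem 3

Let $\tau=3B\sqrt d$, $\rho=(1-\frac1{2\kappa})^{1/2}$, $K=\lceil4\kappa\log\lambda\rceil$ and $\pi_k=(1-\rho)\rho^{K-k}$. Starting from $w_0=0$, let $w_k$ be the projection onto $\mathcal W$ of

$$w_{k-1}-\frac1{\kappa\lambda}\sum_ig_i(w_{k-1};\tau,\pi_k),\qquad k=1,\dots,K.$$

Each step lasts $\lceil\log(NK\lambda^2)/(1-p)\rceil$ iterations, during which each device answers at most once. If an answer is missing, the server stops and outputs $0$. This has probability at most $\lambda^{-2}\le\eta B^2$. Privacy follows as in Theorem 1, since $\sum_k\pi_k\le1$.

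For $w\in\mathcal W$, let $e=w-w^*$, and let $g$ be the sum of the clipped gradients at $w$ without noise. Residuals at $w^*$ have modulus at most $\tau-1$. The clipped residual of a sample $x$ at $w$, minus its residual at $w^*$, therefore has the sign of $x^Te$. Its modulus lies between $\min\{|x^Te|,1\}$ and $|x^Te|$. Since $\|e\|\le2$, Assumption 3 gives

$$\langle g,e\rangle\ge\sum_x\min\{(x^Te)^2,|x^Te|\}\ge\tfrac\lambda2\|e\|^2,\qquad\|g\|^2\le\kappa\lambda\langle g,e\rangle .$$

It follows that

$$\mathbb E\|w_k-w^*\|^2\le\rho^2\,\mathbb E\|w_{k-1}-w^*\|^2+\frac{41\eta B^2}{\kappa^2\pi_k}.$$

The final error is thus at most $\rho^{2K}+41\eta B^2/(\kappa(1-\rho))^2$. Finally, $\rho^{2K}\le\lambda^{-2}$ and $1-\rho\ge1/(4\kappa)$. ∎

## Appendix C: Lemmas for the Converse

In each construction below, the data are a function of finitely many independent uniform signs. With respect to a measure that does not depend on the data, the transcript then has a density that is a product of one factor per device. Each factor depends only on the transcript and that device's data. This is the rectangle property [21].

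Consequently, groups of devices with independent data remain independent given any prefix of the transcript. They also remain so after conditioning on variables that each depend on a single group.

**Lemma 1.** Suppose that flipping a sign $\sigma$ changes at most $q$ protected entries on each of $h$ devices and nothing else, where $h$ is a power of two. Then

$$\mathbb E\bigl[\mathbb E[\sigma\mid\Pi_T,\text{all other signs}]^2\bigr]\le16hq^2\epsilon .$$

*Proof.* Write $\Delta(P,Q)=\int(\sqrt P-\sqrt Q)^2$. Apply Definition 1 to a uniform choice between two datasets that differ in one entry. Since $\Delta$ is at most the KL divergence, the triangle inequality through $(P+Q)/2$ gives $\Delta\le4\epsilon$ for their transcripts. For $q$ changed entries, $\Delta\le4q^2\epsilon$.

To combine devices, we use an argument of Jayram [18]. Fix the other signs. Let $u_U$ be the square root of the transcript density when the flip is applied only on the devices in $U$. For disjoint $U,V$, the rectangle property gives $u_Uu_V=u_{U\cup V}u_\emptyset$. Hence $\|u_{U\cup V}-u_\emptyset\|=\|u_U-u_V\|$ in $L^2$.

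For a partition of the $h$ devices into $g$ parts,

$$\sum_{\{U,V\}}\|u_U-u_V\|^2\le g\sum_U\|u_U-u_\emptyset\|^2 .$$

A random pairing of the parts contains each pair with probability $1/(g-1)$. Merging along some pairing therefore increases $\sum_U\|u_U-u_\emptyset\|^2$ by at most a factor $g/(g-1)$. The product of these factors over $g=h,h/2,\dots,2$ is below $4$.

The laws $P,Q$ for the two values of $\sigma$ thus satisfy $\Delta(P,Q)\le16hq^2\epsilon$. The quantity in the lemma is an average of $\frac12\int(P-Q)^2/(P+Q)\le\Delta(P,Q)$. ∎

**Lemma 2.** Let $g\in\{\pm1\}^s$ be random, let $\mathcal H$ be a $\sigma$-field, and put $\mu_i=\mathbb E[g_i\mid g_{-i},\mathcal H]$. Suppose that $\mathbb E\mu_i^2\le\beta\le1$ for all $i$. If $Q$ is $\mathcal H$-measurable and $0\preceq Q\preceq\Lambda I$, then

$$\mathbb E\operatorname{tr}\bigl(Q\operatorname{Cov}(g\mid\mathcal H)\bigr)\ge\mathbb E\operatorname{tr}Q-2\Lambda s\sqrt\beta .$$

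*Proof.* Let $\zeta=g-\mu$. Then $\mathbb E[\zeta\mid\mathcal H]=0$ and $\mathbb E\|\zeta\|^2\le s$. The matrix $\mathbb E[\zeta g^T\mid\mathcal H]$ is diagonal, with entries $1-\mathbb E[\mu_i^2\mid\mathcal H]$.

The quadratic form $Q$ is nonnegative at $g-\mathbb E[g\mid\mathcal H]-\zeta$. Expanding it shows that the left side of the lemma is at least

$$2\,\mathbb E\zeta^TQg-\mathbb E\zeta^TQ\zeta=\mathbb E\zeta^TQg+\mathbb E\zeta^TQ\mu\ge\mathbb E\operatorname{tr}Q-\Lambda s\beta-\Lambda s\sqrt\beta .\qquad∎$$

We now describe the chain behind the dependence on $T$. Let $n=T+1$, and let $H$ be an $s\times s$ Hadamard matrix. There are two teams of devices, numbered $0$ and $1$, each divided into $J$ groups. Team $0$ holds a sign vector $G_0=\chi\in\{\pm1\}^s$. For $k=1,\dots,n$, group $j$ of team $k\bmod2$ holds a sign matrix $G_{k,j}\in\{\pm1\}^{s\times s}$. Write $G_k=(G_{k,j})_j$, and define

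$$W_k=\frac1{s\sqrt J}\sum_{j=1}^JH^TG_{k,j},\qquad z_0=\chi,\qquad z_k=W_kz_{k-1}.$$

Given $z_{k-1}$, the coordinates of $Hz_k/\sqrt s$ are independent and centered. Their variance is $\|z_{k-1}\|^2/s$, and their fourth moment is at most three times its square. Hence

$$\mathbb Ez_kz_k^T=I,\qquad\mathbb E\|z_k\|^4\le(1+2/s)^ks^2\le(1+10^{-3})s^2,\tag{8}$$

where we assume $s\ge Cn$. Also $\mathbb EW_kW_k^T=I$.

**Lemma 3 (One factor per iteration).** Suppose that, for each entry of each $G_{k,j}$, the quantity in Lemma 1 is at most $\beta=(4000n^2)^{-2}$. Then every estimator $\hat z$ based on $\Pi_T,G_0,\dots,G_{n-1}$ satisfies $\mathbb E\|\hat z-z_n\|^2\ge0.9s$.

*Proof.* As in lower bounds for pointer chasing [17], we reveal one link per iteration. Let $\Pi_{-1}$ consist of the public randomness and the whole straggler pattern, and include it in every $\Pi_t$. Put

$$\mathcal F_k=\sigma(\Pi_{k-1},G_0,\dots,G_{k-1}),\qquad\Sigma_k=\operatorname{Cov}(z_k\mid\mathcal F_k).$$

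We track only the uncertainty that is spread over many directions. Let $\Lambda=100n$ and

$$\phi(x)=\frac{\Lambda x}{\Lambda+x},\qquad\Phi_k=\frac1s\,\mathbb E\operatorname{tr}\phi(\Sigma_k).$$

For $x\ge0$ we have $x-x^2/\Lambda\le\phi(x)\le\min\{x,\Lambda\}$. Since $\Sigma_0=I$, we get $\Phi_0\ge1-1/\Lambda$.

Fix $k\ge1$ and let $y=Hz_k/\sqrt s$. Let $g_{a,j}$ be row $a$ of $G_{k,j}$. Let $\mathcal H_a$ be generated by $\mathcal F_k$ and all rows $g_{a',j}$ with $a'\ne a$. Put

$$v_a=\mathbb E\bigl[\operatorname{Var}(y_a\mid\mathcal H_a)\bigm|\mathcal F_k\bigr],\qquad C_{a,j}=\operatorname{Cov}(g_{a,j}\mid\mathcal H_a).$$

*Step 1: uncertain coordinates give spread uncertainty.* Let $\Sigma=\operatorname{Cov}(y\mid\mathcal F_k)$, which has the same spectrum as $\Sigma_k$. All coordinates of $y$ other than $y_a$ are $\mathcal H_a$-measurable. Thus $u^T\Sigma u\ge v_a$ whenever $u_a=1$, and

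$$\bigl[(\Sigma+\Lambda I)^{-1}\bigr]_{aa}=\Bigl(\min_{u:\,u_a=1}u^T(\Sigma+\Lambda I)u\Bigr)^{-1}\le\frac1{v_a+\Lambda}.$$

Since $\phi(x)=\Lambda-\Lambda^2/(\Lambda+x)$, this gives $[\phi(\Sigma)]_{aa}\ge\phi(v_a)$. By (8), $\mathbb Ev_a^2\le\mathbb Ey_a^4\le4$. Therefore

$$\Phi_k\ge\frac1s\sum_a\mathbb Ev_a-\frac4\Lambda .\tag{9}$$

*Step 2: spread uncertainty gives uncertain coordinates.* The groups are independent given $\mathcal H_a$, and $z_{k-1}$ is $\mathcal H_a$-measurable. Hence

$$\mathbb Ev_a=\frac1{Js}\sum_j\mathbb E\,z_{k-1}^TC_{a,j}z_{k-1}.$$

Now condition on $\mathcal F_{k-1}$. The data and time-$(k-1)$ messages of one team are then independent of those of the other team. The vector $z_{k-1}$ is determined by the team holding $G_{k-1}$.

The matrix $C_{a,j}$ is determined by the team holding $G_k$. Indeed, conditioning on $G_{k-1}$ and on the other team's latest messages does not change the law of this team's variables. So $C_{a,j}$ and $z_{k-1}$ are independent given $\mathcal F_{k-1}$, and

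$$\mathbb E\,z_{k-1}^TC_{a,j}z_{k-1}\ge\mathbb E\operatorname{tr}(C_{a,j}\Sigma_{k-1})\ge\mathbb E\operatorname{tr}\bigl(C_{a,j}\,\phi(\Sigma_{k-1})\bigr).$$

By Jensen's inequality, $g_{a,j}$ and $\mathcal H_a$ satisfy the hypothesis of Lemma 2. Taking $Q=\phi(\Sigma_{k-1})$ gives

$$\mathbb Ev_a\ge\Phi_{k-1}-2\Lambda\sqrt\beta .\tag{10}$$

Combining (9) and (10), we obtain $\Phi_n\ge1-5n/\Lambda-2n\Lambda\sqrt\beta=0.9$. Every $\mathcal F_n$-measurable estimator has error at least $\mathbb E\operatorname{tr}\Sigma_n\ge s\Phi_n$. ∎

The last lemma lets us discard datasets that violate the assumptions.

**Lemma 4.** Let $z\in\mathbb R^s$ satisfy $\mathbb E\|z\|^2=s$ and $\mathbb E\|z\|^4\le(1+10^{-3})s^2$. Suppose that every estimator of $z$ available to the server has mean squared error at least $0.9s$. Let $F$ be a $(1/\Gamma)$-Lipschitz map known to the server. If $\|F(w^*)-z\|\le\sqrt s/4$ on an event $\mathcal E$ of probability at least $1-10^{-3}$, then

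$$\mathbb E\bigl[\|\hat w-w^*\|^2\mathbf 1_{\mathcal E}\bigr]\ge\Gamma^2s/4 .$$

*Proof.* Let $\mathcal E'=\mathcal E\cap\{\|z\|\le2\sqrt s\}$. By Chebyshev's inequality, its complement has probability at most $1.2\cdot10^{-3}$.

Project $F(\hat w)$ onto the ball of radius $2\sqrt s$. By Cauchy–Schwarz, the complement of $\mathcal E'$ contributes at most $0.32s$ to the error of this estimator. On $\mathcal E'$, the projection does not increase the error. Hence $\mathbb E[\|F(\hat w)-z\|^2\mathbf 1_{\mathcal E'}]\ge0.58s$.

The triangle inequality in $L^2$ now gives $\mathbb E[\|F(\hat w)-F(w^*)\|^2\mathbf 1_{\mathcal E'}]\ge s/4$. ∎

## Appendix D: Proof of Theorem 4

### 1) Common parameters

Take $n=T+1$ in (d) and (e), and $n=1$ otherwise. Let $s$ be the largest power of two at most $d/(n+1)$, and let $N'$ be the largest power of two at most $N/2$. With $\beta$ as in Lemma 3, put $M=\beta/(16\epsilon)\ge1$ and

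$$q=\Bigl\lfloor\min\Bigl\{\sqrt M,\ \frac\lambda{N's}\Bigr\}\Bigr\rfloor\ge1 .$$

Let $h$ be the largest power of two at most $\min\{N',M/q^2\}$, and let $J=N'/h$. Each team has $J$ groups of $h$ devices. Any remaining device holds a zero sample.

Each *hidden sample* of a group is stored $q$ times on each of its devices. It is scaled by $\alpha=\sqrt{c_1/n}$, where $c_1$ is a small constant. Define

$$\theta=\alpha^2qN's/\lambda\le\alpha^2,\qquad\gamma=\theta/\sqrt J .$$

These choices give $\frac18\min\{M,\lambda^2/(N's^2)\}\le hq^2\le M$. Since $MN's^2/\lambda^2\ge c\eta/n^6$,

$$\gamma^2=\alpha^4hq^2N's^2/\lambda^2\ge c\bar\eta/n^8 .\tag{11}$$

Team $0$ also holds *anchor samples*, which add $\frac\lambda2\|w-u\|^2$ to the loss for a chosen $u\in[-1,1]^d$. They are $\lceil\lambda\rceil$ copies of each sample $(e_i,u_i)$, scaled by $\sqrt{\lambda/\lceil\lambda\rceil}$. They ensure Assumption 1 and the lower bound in Assumption 3.

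To verify Assumption 2, we use Hoeffding's inequality in the following form.

**(H)** A sum of independent uniform signs whose coefficient vector has norm at most $1/(2\sqrt d)$ exceeds $B$ in modulus with probability at most $2e^{-2dB^2}\le2\lambda^{-2}$.

### 2) Part (a)

Let $r$ be the largest power of two at most $\min\{\sqrt{M/(hq^2)},1/B\}$. If $J>1$, then $M/(hq^2)<2$, so $r=1$.

We use $r^2\le d/2$ coordinates, split into sets $I_1,\dots,I_r$ of size $r$, and a further block $w^{(1)}$ of $s$ coordinates. Let $u$ equal $B/2$ on the sets $I_\ell$ and zero elsewhere. Assign each $a\in\{1,\dots,s\}$ a class $\ell(a)$, with $s/r$ indices in each class.

For each $a$, group $j$ of team $1$ has a hidden sample with label $0$. Its features equal a sign $\sigma_{a,j}$ on $I_{\ell(a)}$ and row $a$ of $H$ on the further block. A flip changes $qr$ entries on each of $h$ devices, so Lemma 1 gives the bound $\beta$.

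Let $z_a=J^{-1/2}\sum_j\sigma_{a,j}$. The groups are independent given the transcript, so every estimator of $z$ has error at least $(1-\beta)s$. Also $\mathbb E\|z\|^4\le s^2+2s$.

Put $v=Hw^{(1)}/\sqrt s$ and $t_\ell=\sum_{i\in I_\ell}w_i$. The loss divided by $\lambda$ is

$$\tfrac12\|w-u\|^2+\frac\theta{2Js}\sum_{a,j}\bigl(\sigma_{a,j}t_{\ell(a)}+\sqrt s\,v_a\bigr)^2 .$$

Its minimizer takes a constant value $\omega_\ell$ on $I_\ell$ and satisfies

$$v_a=-\frac{\gamma\,t_{\ell(a)}}{(1+\theta)\sqrt s}\,z_a,\qquad \omega_\ell\Bigl[1+\frac{\theta r}s\sum_{a:\,\ell(a)=\ell}\Bigl(1-\frac{\theta z_a^2}{(1+\theta)J}\Bigr)\Bigr]=\frac B2 .\tag{12}$$

Thus $B/(2+2\theta)\le\omega_\ell\le B/2$ and $t_\ell=r\omega_\ell\le1/2$. It follows that $\|w^*\|\le1$ and that all predictions have modulus at most $1$. Also $A\preceq(1+2\theta)\lambda I$.

If $r=1$, then $\|w^{(1)}\|\le\theta B/2$. If $r>1$, then $J=1$ and the $\omega_\ell$ are deterministic, so (H) applies to each coordinate of $w^{(1)}$. In both cases, Assumption 2 holds except with probability $2/\lambda$.

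Let $\Gamma=\gamma rB/((2+2\theta)\sqrt s)$. By (12), $\|-v/\Gamma-z\|\le\theta\|z\|$, so Lemma 4 gives $\mathcal R_T\ge c\gamma^2r^2B^2$. If $r\ge1/(2B)$, this is at least $c\bar\eta$ by (11). Otherwise $hq^2r^2\ge M/4$, and it is at least $c\eta B^2$.

### 3) Part (b)

Remove the sets $I_\ell$, take $u=0$, and give the hidden sample the label $-\sigma_{a,j}/2$. The first identity in (12) then holds with $t_\ell=1/2$. Assumption 2 follows from (H), and Lemmas 1 and 4 give the bound $c\gamma^2\ge c\bar\eta$.

### 4) Part (d)

Use blocks $w^{(0)},\dots,w^{(n)}$ of size $s$ and the chain of Appendix C. The hidden samples for $G_{k,j}$ are the rows of $[\,G_{k,j}\ \ H\,]$, placed on blocks $k-1$ and $k$, with label $0$. Let $u$ equal $\nu\chi$ on block $0$ and zero elsewhere, where $\nu=1/(2\sqrt d)$. By Lemma 1, Lemma 3 applies.

We have $w^*=(A/\lambda)^{-1}u$, where $A/\lambda\succeq I$ is independent of $\chi$. Hence $\|w^*\|\le1$. Apply (H) to each coordinate of $w^*$ and to $x^Tw^*/\sqrt d$ for each distinct hidden sample $x$. There are at most $\lambda$ such quantities, so Assumption 2 holds except with probability $2/\lambda$.

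The standard norm bound for sign matrices [20] shows that the event

$$\mathcal E_k=\Bigl\{\Bigl\|\sum_jG_{k,j}^TG_{k,j}\Bigr\|\le CJs\Bigr\}$$

fails with probability at most $2e^{-s}$. On $\bigcap_k\mathcal E_k$, we have $A\preceq(1+C\theta)\lambda I\preceq2\lambda I$.

The matrix $A/\lambda$ is block tridiagonal, with subdiagonal blocks $\gamma W_k$. Let $D_k$ be its $k$-th diagonal block after blocks $n,\dots,k+1$ have been eliminated. Then $D_k$ depends only on $G_{k+1},\dots,G_n$, and $D_k\succeq I$. Moreover, $\|D_k^{-1}-I\|\le C\theta$ on $\mathcal E_{k+1}$, where $\mathcal E_{n+1}$ is the sure event.

Back substitution shows that the last block of $w^*$ is $\nu(-\gamma)^n\tilde z$, where

$$\tilde z=D_n^{-1}W_nD_{n-1}^{-1}\cdots W_1D_0^{-1}\chi .$$

Let $\Psi_k=D_n^{-1}W_n\cdots D_{k+1}^{-1}W_{k+1}$, with $\Psi_n=I$. Telescoping gives

$$\tilde z-z_n=\sum_{k=0}^n\Psi_k(D_k^{-1}-I)z_k .$$

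The matrix $W_{k+1}$ is independent of $\Psi_{k+1}D_{k+1}^{-1}$, so $\mathbb E\|\Psi_k\|_F^2\le\mathbb E\|\Psi_{k+1}\|_F^2\le s$. The vector $z_k$ is isotropic and independent of $G_{k+1},\dots,G_n$. Hence the $k$-th term, restricted to $\mathcal E_{k+1}$, has $L^2$ norm at most $C\theta\sqrt s$.

Since $\theta\le c_1/n$, Markov's inequality gives $\|\tilde z-z_n\|\le\sqrt s/4$ except with probability $10^{-4}$, provided that $c_1$ is small. Lemma 4 with $\Gamma=\nu\gamma^n$, together with (11), yields

$$\mathcal R_T\ge\nu^2\gamma^{2n}s/4\ge(c\bar\eta/n^8)^n .$$

### 5) Part (c)

If all devices straggle together, then with probability $p^T$ nothing arrives after time $0$. Hence $\mathcal R_T\ge p^T\mathcal R_0\ge c\bar\eta p^T$ by (d).

Now let the stragglers be independent and $N\eta\le1$. Then $q=\lfloor\sqrt M\rfloor$, and (11) remains true with $h=1$. Use the data of (d) with $n=1$ and $h=1$. Condition on the set $\mathcal S$ of devices in team $1$ that straggle in all $T$ iterations, and suppose that it is nonempty.

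Reveal $\chi$ and the matrices of all other devices to the server. Later messages then carry no further information about the matrices in $\mathcal S$. Write

$$W_1=W^\circ+\rho W',\qquad\rho^2=|\mathcal S|/J,$$

where $W^\circ$ is known and $W'$ is the normalized sum over $\mathcal S$. The messages at time $0$ are private and independent of $\mathcal S$. By Lemma 3 with $T=0$, every estimator of $W'\chi$ has error at least $0.9s$.

Here $D_1=(1+\theta)I$ and

$$D_0=I+\frac\theta{Js}\sum_jG_{1,j}^TG_{1,j}-\frac{\gamma^2}{1+\theta}W_1^TW_1 .$$

Let $D^\circ\succeq I$ be $D_0$ with the matrices in $\mathcal S$ set to zero. Except with probability $Ce^{-s}$, the norm bounds of [20] give

$$\|W^\circ\|,\ \|W'\|\le C,\qquad\|D_0-I\|\le C\theta,\qquad\|D_0-D^\circ\|\le C\theta\rho .$$

It follows that

$$\bigl\|(1+\theta)\tilde z-W^\circ(D^\circ)^{-1}\chi-\rho W'\chi\bigr\|\le C\theta\rho\sqrt s .$$

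The middle term is known to the server. Lemma 4 gives a conditional error of at least $c\gamma^2\rho^2$. Averaging with $\mathbb E\rho^2=p^T$ proves the claim.

### 6) Part (e)

Use the hidden samples of (d), now with $h=N'$, $J=1$ and $q=\lfloor\sqrt{M/N'}\rfloor$. Assumption 1 gives $1/(N\epsilon)\ge\eta$, so $q\ge1$. Moreover, $qN's/\lambda\ge c\sqrt\eta/n^3$. We can therefore choose $\alpha\le1$ so that $\theta=C_1n^4$, where $C_1$ is a large constant.

Take $u=0$, and give team $0$ further anchor samples of weight $\theta\lambda$ on block $0$. Their target is $\nu\chi$, where now $\nu=(\theta d)^{-1/2}$. Define

$$Lw=\bigl(w^{(0)},\ w^{(1)}+W_1w^{(0)},\ \dots,\ w^{(n)}+W_nw^{(n-1)}\bigr),\qquad\bar w^{(k)}=(-1)^k\nu z_k .$$

Then $L\bar w=(\nu\chi,0,\dots,0)$, and the loss divided by $\lambda$ is $\frac12\|w\|^2+\frac\theta2\|L(w-\bar w)\|^2$. Put $V=(I+\theta L^TL)^{-1}L^T$, which satisfies $\|V\|\le1/(2\sqrt\theta)$. We have

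$$w^*=\theta V(\nu\chi,0,\dots,0),\qquad\bar w-w^*=VL^{-T}\bar w .$$

The first identity and (H) give Assumption 2 as in (d). On $\bigcap_k\mathcal E_k$, we also have $A\preceq C\theta\lambda I$.

Block $k$ of $L^{-T}\bar w$ is $\pm\nu\sum_{l\ge k}P_{l,k}^TP_{l,k}z_k$, where $P_{l,k}=W_l\cdots W_{k+1}$ is independent of $z_k$. For fixed $Q\succeq0$, expanding over pairs of rows gives

$$\mathbb E\operatorname{tr}\bigl[(W_lQW_l^T)^2\bigr]\le\operatorname{tr}(Q^2)+3(\operatorname{tr}Q)^2/s .$$

The computation behind (8), applied to each column, gives $\mathbb E\|P_{l,k}\|_F^4\le2s^2$. By induction on $l$, we obtain $\mathbb E\|P_{l,k}^TP_{l,k}\|_F^2\le7ns$. Therefore

$$\mathbb E\|\bar w-w^*\|^2\le\frac{7n(n+1)^3\nu^2s}{4\theta}.$$

For large $C_1$, this gives $\|\bar w-w^*\|\le\nu\sqrt s/4$ except with probability $10^{-4}$. Lemmas 3 and 4 yield $\mathcal R_T\ge\nu^2s/4\ge c/n^5$. ∎
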